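# Gain of nonlinear coding over the relative Karhunen-Loève operator: the exact exponent for nearly matched Gaussian signals and channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative Karhunen-Loève (K-L) operator extracts from a noisy observation the $M$ linear coefficients from which the signal is best restored. Suitably scaled, these coefficients also form the best linear code for a noisy channel with limited power. Unless the signal and the channel are matched, however, this code misses Shannon's bound, and the amount which a nonlinear code can gain has been unknown.

We determine the exponent of this gain near the matched case, for a Gaussian signal, a Gaussian observation noise, and a Gaussian channel. We define an explicit mismatch $\varepsilon$. Let the dimensions be fixed, and let the signal-to-noise ratio and the spread of the channel noise levels be bounded. We prove that, as $\varepsilon\to0$, the normalized gain of the best nonlinear code is $\exp\{-(4+o(1))\varepsilon^{-2}\log(1/\varepsilon)\}$. In particular, for every such signal and channel, the code built on the relative K-L operator is optimal to all orders at low power.

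## 1 Introduction

The relative Karhunen-Loève (K-L) operator was introduced by Yamashita and Ogawa [1] in order to compress a signal in the presence of noise. Let $\mathcal H$ be an $N$-dimensional Hilbert space. Let $f$ be a signal and $n$ a noise in $\mathcal H$. The relative K-L operator of degree $M$ minimizes

$$E\|f-Bf\|^2+E\|Bn\|^2 \tag{1}$$

among the linear operators $B$ of rank $M$. Its general form is given in [1].

One of its purposes is data compression for communication. Eq.(1), however, supposes that the $M$ coefficients arrive intact, and it admits only linear maps. In communication, the $M$ numbers are sent with limited power through a noisy channel, and any encoder and decoder may be used. This paper asks how much is lost by using the relative K-L operator in that situation.

The problem goes back to Shannon [2], who described nonlinear maps between spaces of different dimensions. Goblick [3] showed that a linear code is optimal for one Gaussian variable and one Gaussian channel. Pilc [4] and Lee and Petersen [5] found the best linear code for vectors. It attains Shannon's rate-distortion bound only when the signal and the channel are matched, in the sense studied by Gastpar, Rimoldi, and Vetterli [6].

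In the other cases, nonlinear codes have been designed numerically and geometrically [7], [8]. Akyol et al. [7] also showed, for scalar systems, that the optimal maps become linear as the signal-to-noise ratio tends to zero. General refinements of Shannon's bound for short codes are given in [9], [10]. For the related problem of Witsenhausen, Lu and Li [11] recently determined when affine strategies are optimal. As far as we know, none of these results gives the size of the gain over linear codes at low power or near the matched case.

Consider the simplest example. Two independent standard Gaussian variables are sent with power $P$ through one channel with unit noise. The least linear error is $1+(1+P)^{-1}$, and Shannon's bound is $2(1+P)^{-1/2}$. Hence, the gain $\Delta$ of nonlinear coding satisfies

$$0\le\Delta\le P^2/4+O(P^3). \tag{2}$$

We shall prove that

$$\Delta=\exp\{-(4+o(1))P^{-2}\log(1/P)\}\qquad(P\to0). \tag{3}$$

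The same law holds for general Gaussian signals and channels, with $P$ replaced by a mismatch $\varepsilon$, provided that the dimensions are fixed and that the power and the noise levels stay bounded.

The code which attains this gain sends a large pulse on a very rare event. This idea is borrowed from flash signaling [12]. The main work is the converse, which covers all Borel encoders and decoders. It starts from the familiar expression of the slack in Shannon's bound as a relative entropy. We show that this slack rules out every nonlinearity except large pulses, and then compute exactly what a pulse must pay in order to be detected.

Section 2 collects the tools. Section 3 states the theorem and its corollaries. Section 4 contains the proof.

## 2 Mathematical preliminaries

All spaces are real, and logarithms are natural. Let $A^*$, $A^\dagger$, and $\|A\|_2$ be the adjoint, the Moore-Penrose inverse, and the Schmidt norm of an operator $A$. Let $v\otimes\bar u$ be the operator $x\mapsto\langle x,u\rangle v$. Let $|\cdot|$ be the Euclidean norm, and let $t_+=\max(t,0)$. We write $E[\tau;\mathcal F]$ for $E[\tau1_{\mathcal F}]$.

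Let $\pi$ and $\pi'$ be equivalent probability measures. Let $\ell=\log(d\pi/d\pi')$, and let $D=E_\pi\ell$ be the relative entropy. We use the chain rule and the following standard facts [14]:

$$D=E_\pi\zeta(\ell),\qquad \zeta(t)=t-1+e^{-t}\ge(|t|-1)_+, \tag{4}$$

$$E_\pi\tau\le D+E_{\pi'}(e^\tau-1)\quad\text{for every function }\tau\ge0, \tag{5}$$

$$\pi(\mathcal F)\log(1/\pi'(\mathcal F))\le D+\log2\quad\text{for every event }\mathcal F. \tag{6}$$

We also use $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le D$.

Let $\gamma$ be the standard Gaussian measure in any dimension, and let $\Phi$ be the standard normal distribution function. The Neyman-Pearson lemma yields that

$$\gamma(\mathcal F+a)\le\Phi\big(\Phi^{-1}(\gamma(\mathcal F))+|a|\big). \tag{7}$$

Let two symmetric matrices have eigenvalues $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The *trace inequality* states that the trace of their product is at least $\sum a_ib_i$. Equality holds only if one orthonormal base diagonalizes both matrices in these orders [15].

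Let $G\ge0$ be a continuous semialgebraic function with a zero on a compact semialgebraic set. The *Łojasiewicz inequality* states that there exist $C,\kappa>0$ such that every point $x$ of the set is within distance $CG(x)^\kappa$ of a zero of $G$ [16, Corollary 2.6.7].

## 3 Gain over the relative K-L operator

Let $f$ and $n$ be independent zero-mean Gaussian variables in $\mathcal H$ with correlation operators $R\ne0$ and $Q$. Only $g=f+n$ is observed. Let $1\le M\le N$. Since $R$ and $Q$ may be singular, the channel may have more dimensions than the signal.

The channel adds $\sigma_jZ_j$ to its $j$-th input, where $Z$ is a standard Gaussian vector in $\mathbb R^M$ independent of $(f,n)$. We choose the unit so that $1=\sigma_1\le\cdots\le\sigma_M$.

**Definition 1.** A code of degree $M$ and power $P>0$ is a pair of Borel maps $\varphi:\mathcal H\to\mathbb R^M$ and $\psi:\mathbb R^M\to\mathcal H$ such that $E|\varphi(g)|^2\le P$. Its error is

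$$J=E\big\|f-\psi\big(\varphi(g)+(\sigma_jZ_j)_{j=1}^M\big)\big\|^2. \tag{8}$$

Let $J_{\rm opt}$ be the infimum of $J$ over all codes, and let $J_{\rm lin}$ be the infimum over linear codes. The *gain* is $\Delta=J_{\rm lin}-J_{\rm opt}$.

As in [1], take a singular value decomposition

$$R((R+Q)^{1/2})^\dagger=\sum_{i=1}^N\lambda_i(v_i\otimes\bar u_i),\qquad\lambda_1\ge\cdots\ge\lambda_N\ge0. \tag{9}$$

We choose it so that the leading $u_i$ span the range of $R+Q$. Let $X_i=\langle((R+Q)^{1/2})^\dagger g,u_i\rangle$. The essential term of the relative K-L operator of degree $M$ maps $g$ to $\sum_{i\le M}\lambda_iX_iv_i$.

We define $\theta>0$ and $p_j$ by

$$p_j=\Big(\frac{\lambda_j}{\theta\sigma_j}-1\Big)_+\quad(j\le M),\qquad\sum_{j=1}^M\sigma_j^2p_j=P, \tag{10}$$

and put $p_i=0$ for $i>M$. We also define

$$d_i=\frac{\lambda_i^2}{1+p_i}\quad(i\le N),\qquad d=\max_id_i,\qquad k_j=\theta^2\sigma_j^2(1+p_j)\quad(j\le M). \tag{11}$$

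The best linear code sends $\sigma_j\sqrt{p_j}X_j$ through the $j$-th channel. Its error is $J_{\rm lin}=J_0+\sum d_i$, where $J_0=\operatorname{tr}R-\sum\lambda_i^2$. This is known [4], [5], [13], and it is recovered in Lemma 1.

Up to a common factor, $d_i$ is the marginal value of information about $X_i$, and $k_j$ is its marginal price on the $j$-th channel. Note that $d_j=k_j$ whenever $p_j>0$. We define the *mismatch* $\varepsilon$ as

$$\varepsilon_j=\Big(1-\frac{k_j}{d}\Big)_+,\qquad\varepsilon=\max_{j\le M}\sqrt{1+p_j}\;\varepsilon_j. \tag{12}$$

The case $\varepsilon=0$ is the classical matched case, in which the linear code attains Shannon's bound.

**Theorem 1.** *Fix $N$, $M$, $P_0$, and $\sigma_0$. Consider all the Gaussian problems above such that $P\le P_0$ and $\sigma_M\le\sigma_0$. If $\varepsilon=0$, then $\Delta=0$. As $\varepsilon\to0$ through positive values,*

$$\Delta=d\,\exp\Big\{-(4+o(1))\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big\} \tag{13}$$

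*uniformly over these problems. Moreover, for every code with $J<J_{\rm lin}$, the mean square distance from $\varphi(g)$ to the affine functions of $g$ is at most $\exp\{-(4-o(1))\varepsilon^{-2}\log(1/\varepsilon)\}$.*

The mismatch always tends to zero with the power, so that the following corollary holds.

**Corollary 1.** *Fix $R$, $Q$, and the $\sigma_j$. Let $a$ be the multiplicity of $\lambda_1$, and let $b$ be that of $\sigma_1$. If $a=b$, then $\Delta=0$ for all small $P$. If $a\ne b$, then*

$$\log(1/\Delta)\sim4\min(a,b)^2P^{-2}\log(1/P)\qquad(P\to0).$$

*In both cases, $J_{\rm opt}=J_{\rm lin}+O(P^k)$ for every $k$.*

Indeed, for small $P$, the first $\min(a,b)$ values of $p_j$ are equal to $p=P/\min(a,b)$, and the others vanish. Eq.(12) yields $\varepsilon=0$ if $a=b$, $\varepsilon=p/\sqrt{1+p}$ if $a>b$, and $\varepsilon=p/(1+p)$ if $a<b$. Eq.(3) is the case $a=2$, $b=1$.

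Theorem 1 also describes how linear coding ceases to be optimal at a positive power.

**Corollary 2.** *Let $M=1$ and $\lambda_1>\lambda_2>0$. Let $P_c=\lambda_1^2/\lambda_2^2-1$. Then $\Delta=0$ for $P\le P_c$, and*

$$\log\frac1\Delta\sim\frac{4(1+P_c)}{(P-P_c)^2}\log\frac1{P-P_c}\qquad(P\downarrow P_c).$$

In this case $\varepsilon=(P-P_c)_+/\sqrt{1+P}$. Thus $J_{\rm opt}$ is not analytic at $P_c$, although it agrees there with $J_{\rm lin}$ to all orders.

Theorem 1 is asymptotic. We give no rate for the term $o(1)$, which may depend on the fixed parameters. The theorem does not cover a fixed mismatch, unbounded power, or growing dimensions, where nonlinear codes can gain much more.

## 4 Proof of Theorem 1

Positive constants $c$ and $C$ depend only on $N,M,P_0,\sigma_0$, and they may change from line to line. A subscript indicates a further dependence.

By scaling $f$ and $n$, we assume that $d=1$. Since $d\le\lambda_1^2=\theta^2(1+p_1)^2=d_1(1+p_1)$, $p_1\le P$, and $k_j\ge\theta^2$, it follows that

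$$\lambda_1^2\le1+P_0,\qquad(1+P)^{-1}\le\theta\le1,\qquad\varepsilon\le CP. \tag{14}$$

If $R+Q$ is singular, we replace the $X_i$ which vanish by new independent standard Gaussian variables. Then $X$ has the law $\gamma$, and $g$ is a function of $X$. The encoders which we construct use only the $X_i$ with $\lambda_i>0$.

Let $U_j=\varphi_j(g)/\sigma_j$ and $Y=U+Z$. Let $\Lambda=\operatorname{diag}(\lambda_i^2)$ and $\Omega=\operatorname{diag}(\sigma_j^2)$. The power constraint is $E\langle\Omega U,U\rangle\le P$. Since $E[f|g]=\sum\lambda_iX_iv_i$, the best decoder has the error [13]

$$J=J_0+E\big|\Lambda^{1/2}(X-E[X|Y])\big|^2. \tag{15}$$

Let $\Delta(\varphi)=J_{\rm lin}-J$ with this decoder. In the lemmas we assume that $EU=0$, since centering preserves eq.(15) and does not increase the power.

We prepare six lemmas. For an $M\times N$ matrix $L$, we define

$$\begin{gathered}\Sigma=(I+L^*L)^{-1},\qquad\Gamma=I+LL^*,\qquad F(L)=\operatorname{tr}[\Lambda\Sigma]+\theta^2\operatorname{tr}[L^*\Omega L],\\ A=\Sigma^{1/2}\Lambda\Sigma^{1/2},\qquad K=\theta^2\Omega+L\Sigma\Lambda\Sigma L^*.\end{gathered} \tag{16}$$

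The linear encoder $U=LX$ has the error $J_0+\operatorname{tr}[\Lambda\Sigma]$. Let $L_0$ be the matrix with diagonal entries $\sqrt{p_j}$ and zeros elsewhere.

**Lemma 1.** *The matrix $L_0$ minimizes $F$, so that $F(L_0)=J_{\rm lin}-J_0+\theta^2P$. There exists $\kappa>0$ with the following property. If $\|L\|_2^2\le P_0$, then in suitable orthonormal bases of $\mathbb R^N$ and $\mathbb R^M$ the matrices $L$, $A$, $K$ differ from $L_0$, $\operatorname{diag}(d_i)$, $\operatorname{diag}(k_j)$ by at most $C(F(L)-F(L_0))^\kappa$.*

**Proof.** Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $L^*L$, so that $s_i=0$ for $i>M$. The trace inequality yields that

$$F(L)\ge\sum_{i\le N}\frac{\lambda_i^2}{1+s_i}+\theta^2\sum_{j\le M}\sigma_j^2s_j.$$

The right side is minimum only at $s_j=p_j$, where it is equal to $F(L_0)$. Since $L_0$ uses the power $P$ exactly, it gives the best linear code.

Let $L$ be any minimizer. By the case of equality, some orthonormal base gives $\Lambda=\operatorname{diag}(\lambda_i^2)$ and $L^*L=\operatorname{diag}(p_i)$. The gradient of $F$ vanishes, that is,

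$$L\Sigma\Lambda\Sigma=\theta^2\Omega L. \tag{17}$$

Hence, if $p_j>0$, then $L/\sqrt{p_j}$ maps the $j$-th base vector to a unit eigenvector of $\Omega$ with the eigenvalue $\sigma_j^2$. These vectors are orthogonal, and we complete them to an eigenbase of $\Omega$. In these bases, $L=L_0$, $A=\operatorname{diag}(d_i)$, and $K=\operatorname{diag}(k_j)$.

Now regard $\theta$ as a free variable which defines the $p_j$ by the first formula of eq.(10). By eq.(14), the point $(\lambda,\sigma,\theta,L)$ lies in a fixed compact semialgebraic set on which $\theta\ge c$. We apply the Łojasiewicz inequality to $F(L)-F(L_0)$ on this set, and take the bases belonging to the nearest zero. All six matrices are Hölder continuous functions of the point, so that the claim holds. □

Fix an encoder and a matrix $L$ with $\|L\|_2^2\le P_0$. We define

$$W=U-LX,\quad\tilde Z=Y-LX,\quad\tilde Y=\Gamma^{-1/2}Y,\quad V=\Sigma^{1/2}(X-L^*\tilde Z)=\Sigma^{-1/2}(X-\Sigma L^*Y). \tag{18}$$

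The linear map $(X,\tilde Z)\mapsto(V,\tilde Y)$ is orthogonal, and $\tilde Z=W+Z$. We also put

$$\tilde U=\Gamma^{-1/2}U,\qquad\omega=E|W|^2,\qquad m=m(Y)=E[V|Y],\qquad\xi=V-m=\Sigma^{-1/2}(X-E[X|Y]).$$

We compare three laws of $(X,Y)$. Let $\pi$ be the true law, with expectation $E$. Let $\pi_0$ be the law for the linear encoder $LX$, with expectation $E_0$. Under $\pi_0$, both $(X,\tilde Z)$ and $(V,\tilde Y)$ are standard Gaussian. The density of $\pi$ is the first formula below, and the second defines $\pi_1$:

$$\frac{d\pi}{d\pi_0}=e^{\langle W,\tilde Z\rangle-|W|^2/2},\qquad\frac{d\pi_1}{d\pi_0}=e^{\langle m,V\rangle-|m|^2/2}. \tag{19}$$

Under $\pi_1$, the pair $(\xi,\tilde Y)$ is standard Gaussian. Let $\ell=\log(d\pi/d\pi_1)$ and $D=E\ell$. Eq.(19) and $|X|^2+|\tilde Z|^2=|V|^2+|\tilde Y|^2$ yield that

$$2\ell=|W|^2+2\langle W,Z\rangle-|m|^2-2\langle m,\xi\rangle=|\tilde Y|^2+|\xi|^2-|X|^2-|Z|^2, \tag{20}$$

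so that

$$2D=\omega-E|m|^2. \tag{21}$$

**Lemma 2.** *If $L=L_0$ or $L=E[UX^*]$, then*

$$\Delta(\varphi)\le-(F(L)-F(L_0))+E\langle Am,m\rangle-E\langle KW,W\rangle. \tag{22}$$

*For every $r>0$ and $0<\beta<1/2$,*

$$E[|\tilde U|^2;|\tilde U|>r]\le C_\beta(D+e^{-\beta r^2}), \tag{23}$$

$$E[|W|^2;|W|>r]\le C(D+e^{-cr^2}). \tag{24}$$

**Proof.** Eq.(15) gives $J-J_0=E\langle A\xi,\xi\rangle=E\langle AV,V\rangle-E\langle Am,m\rangle$. We substitute $V=\Sigma^{1/2}(X-L^*Z-L^*W)$ and $U=LX+W$, and obtain

$$J-J_0+\theta^2E\langle\Omega U,U\rangle=F(L)+E\langle KW,W\rangle-E\langle Am,m\rangle+2E\langle(\theta^2\Omega L-L\Sigma\Lambda\Sigma)X,W\rangle.$$

The last term vanishes by eq.(17) in the first case, and by $E[WX^*]=0$ in the second. Lemma 1 and the power constraint yield eq.(22).

Apply eq.(5) to $\pi$, $\pi_1$, and $\tau=\beta'|\tilde Y|^21_{\{|\tilde Y|>r\}}$, where $\beta'=(1/2-\beta)/2$. Since $e^\tau-1\le e^{-\beta r^2}e^{(\beta+\beta')|\tilde Y|^2}$, eq.(23) holds with $\tilde Y$ in place of $\tilde U$. Given $X$, we have $|\tilde Y|\ge|\tilde U|$ with probability at least $1/2$. This proves eq.(23). Eq.(24) follows from $|W|\le C\max(|\tilde U|,|X|)$. □

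By eq.(21), the information carried by $W$ is used without loss exactly when $D=0$. The next lemma shows that a nonlinear $W$ of small power and bounded size always loses a fixed fraction. We define

$$S=E\min(|W|^2,1),\qquad S'=E_0\min(|m|^2,1),\qquad\rho_0=\sqrt{P_0/(1+P_0)}.$$

**Lemma 3.** *There exists $\omega_0>0$ such that, if $L=E[UX^*]$ and $0<\omega\le\omega_0$, then*

$$S+S'\le CD,\qquad\omega\le CD\log(1/D). \tag{25}$$

**Proof.** Let $q_L$ be the density of $(X,\tilde Y)$ under $\pi_0$ with respect to $\gamma\otimes\gamma$. The covariance of $(X,\tilde Y)$ has its eigenvalues in $[1-\rho_0,1+\rho_0]$. Hence, $q_L$ is bounded in $L^s$, uniformly in $L$, for each $s<1+1/\rho_0$. Since $1+1/\rho_0>2$, Hölder's inequality gives an exponent $1<s'<2$ such that

$$E_0\big[|\tau_1(X)\tau_2(\tilde Y)|(1+|X|+|\tilde Y|)^3\big]\le C\|\tau_1\|_{L^{s'}(\gamma)}\|\tau_2\|_{L^{s'}(\gamma)} \tag{26}$$

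for all functions $\tau_1,\tau_2$.

First, we consider the linearized problem. Let $\mathcal W$ be the space of maps $w\in L^2(\gamma;\mathbb R^M)$ orthogonal to all affine maps. We define an operator on $\mathcal W$ by

$$\mathcal T_Lw=E_0[\langle w(X),\tilde Z\rangle V\mid\tilde Y].$$

Its kernel $q_LV\tilde Z^*$ is pointwise continuous in $L$ and bounded in some $L^s$ with $s>2$. Thus $\mathcal T_L$ is compact, and it depends continuously on $L$ in the Schmidt norm. The Schwarz inequality shows that its operator norm is at most one.

Suppose that this norm is one. Then it is attained, so that $\langle w(X),Y-LX\rangle=\langle w'(Y),V\rangle$ almost everywhere for some nonzero $w\in\mathcal W$ and some $w'$. The right side is affine in $X$ for fixed $Y$. By taking differences at $M+1$ affinely independent values of $Y$, we find that $w$ is affine, which is a contradiction. Since the set of matrices $L$ is compact, the norms of all $\mathcal T_L$ are at most some $\rho<1$.

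Next, we define

$$\chi(w,z)=\min(e^{\langle w,z\rangle/2-|w|^2/4},2)-1,\qquad a=\chi(W,\tilde Z),\qquad b=\chi(m,V).$$

We have $|\chi(w,z)|\le C\min(|w|,1)(1+|z|)$. For $|w|\le1$, we also have

$$|\chi(w,z)-\langle w,z\rangle/2|\le C|w|^2(1+|z|^2).$$

The mean of $\chi(w,z)^2$ for a standard Gaussian $z$ is continuous in $w$, is positive for $w\ne0$, and tends to one as $|w|\to\infty$. It is therefore comparable to $\min(|w|^2,1)$.

Let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\pi_0)$ in this proof. Then $\|a\|^2$ and $\|b\|^2$ are comparable to $S$ and $S'$. Truncation is a contraction, so that eq.(19) yields $\|a-b\|^2\le D$. Hence, $S'\le C(S+D)$.

To prove $S\le CD$, we may assume that $D\le S$. Then $S'\le CS$. Eq.(24) with $r^2=C\log(1/S)$ gives $\omega\le CS\log(1/S)$. Note that $S\le\omega_0$. Below, $o(\cdot)$ refers to $S\to0$.

Fix a small $\delta>0$. Let $\bar W=W1_{\{|W|\le\delta\}}$ and $\bar m=m1_{\{|m|\le\delta\}}$. Let $a_1=\langle\bar W,\tilde Z\rangle/2$ and $b_1=\langle\bar m,V\rangle/2$. The bounds on $\chi$ yield that

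$$(1-C\delta)\|a_1\|\le\|a\|,\qquad|a-a_1|\le C_\delta\min(|W|^2,1)(1+|\tilde Z|^2),$$

and the corresponding bounds hold for $b$. Eq.(26) yields that

$$|(a,b)-(a_1,b_1)|\le|(a-a_1,b)|+|(a_1,b-b_1)|\le C_\delta S^{1/2+1/s'}=o(S).$$

Since $W\in\mathcal W$, the projection of $\bar W$ onto the affine maps has norm at most

$$CE[(1+|X|)|W|;|W|>\delta]\le C_\delta\,\omega^{1/2}S^{1/4}=o(S^{1/2}).$$

The bound on $\mathcal T_L$ now gives $(a_1,b_1)\le\rho\|a_1\|\|b_1\|+o(S)$. We choose $\delta$ so that $\rho'=\rho(1-C\delta)^{-2}<1$. It follows that

$$D\ge\|a-b\|^2\ge(1-\rho'^2)\|a\|^2-o(S)\ge cS$$

if $\omega_0$ is small enough.

Finally, eq.(24) gives $\omega\le r^2S+C(D+e^{-cr^2})$ for $r\ge1$. We take $r^2=C\log(1/D)$, noting that $0<D\le\omega_0/2$. □

For the remaining three lemmas, we consider a sequence of problems with $\varepsilon\to0$ and a sequence of encoders with $\Delta(\varphi)>0$. The symbol $o(\cdot)$ refers to this sequence, and the assertions hold far enough along it. Unless otherwise stated, $L=E[UX^*]$, and we use the bases of Lemma 1. We define

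$$\Psi=\sum_{j=1}^M\varepsilon_j\big(W_j^2-1_{\{p_j>0\}}m_j^2\big)\le\varepsilon|W|^2.$$

**Lemma 4.** *We have $0<\omega\le e^{-c/\varepsilon}$, $L=L_0+o(1)$, and*

$$\Delta(\varphi)\le-2D+E\Psi+o(\varepsilon)\,\omega. \tag{27}$$

**Proof.** We first show that $U$ approaches the affine functions of $X$ in mean square. For this step, let $W$, $m$, $\ell$, and $D$ be formed with $L=L_0$ in the original bases. Then $A\le I$, $K\ge(1-\varepsilon)I$, and $E|W|^2\le4P_0$. Eqs.(21) and (22) yield $D\le2P_0\varepsilon$. By eq.(4), $\ell\to0$ in $\pi$-probability.

For every event $\mathcal F$ concerning $(X,Y)$ and every $r>0$, the Schwarz inequality gives

$$(\gamma\otimes\gamma)(\mathcal F)\le\pi(|U|>r)+e^{r^2/2}\pi(\mathcal F)^{1/2}.$$

Thus $\ell\to0$ in $\gamma\otimes\gamma$-probability as well. Hence, we can choose $y_0,\dots,y_M$, in fixed small balls around the vertices of a simplex, such that $\ell(X,y_j)\to0$ in probability.

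By eq.(19), $\ell(X,y_j)-\ell(X,y_0)$ is the sum of $\langle W,y_j-y_0\rangle$ and an affine function of $X$. Therefore, $W$ differs from an affine function by a term which tends to zero in probability. These affine functions are bounded in probability, so that their coefficients are bounded. Eq.(24) and $D\to0$ give uniform integrability of the squares. Hence, the convergence holds in mean square.

We return to $L=E[UX^*]$. We have shown that $\omega\to0$, and $\Delta(\varphi)>0$ implies $\omega>0$. Eqs.(21) and (22) give $F(L)-F(L_0)\le C\omega$. Recall that $d_i\le1$ and $k_j\ge1-\varepsilon_j$, and that $d_j=k_j=1-\varepsilon_j$ if $p_j>0$. Lemma 1 and eqs.(21) and (22) yield that

$$0<\Delta(\varphi)\le\sum_id_iEm_i^2-\sum_jk_jEW_j^2+C\omega^{1+\kappa}\le-2D+E\Psi+C\omega^{1+\kappa}.$$

Eq.(25) implies $D\ge c\,\omega/\log(1/\omega)$. Hence, $c/\log(1/\omega)\le\varepsilon+C\omega^\kappa$. Since $\omega\to0$, the last term is negligible compared with the left side. It follows that $\omega\le e^{-c/\varepsilon}$, so that $\omega^\kappa=o(\varepsilon)$. □

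Fix a sufficiently small $\eta>0$, and let $r=\varepsilon^{-1/3}$. Let $H(y)=E[\,|\ell|+|\xi|^2\mid Y=y]$. Let $\mathcal G$ be the event that the following five conditions hold:

$$|W|>r,\quad|Z|\le\eta|W|,\quad|\ell|\le\eta|W|^2,\quad|\xi|\le\eta|W|,\quad H(Y)\le\eta^2|Y|^2. \tag{28}$$

The next lemma shows that, on $\mathcal G$, a large pulse is sent and the receiver recognizes it.

**Lemma 5.** *We have*

$$E[|W|^2;\{|W|>r\}\setminus\mathcal G]\le C_\eta D. \tag{29}$$

*On $\mathcal G$, we have*

$$|W|\le C|U|,\qquad|Y-U|\le C\eta|U|,\qquad|E[Z|Y]|\le C\sqrt\eta\,|U|, \tag{30}$$

$$\Psi\le(1+C\eta)\,\varepsilon\,|\tilde U|\,|\Gamma^{-1}U|. \tag{31}$$

**Proof.** Under the first four conditions, eq.(20) gives $|X|^2\le|Y|^2+3\eta|W|^2$. Since $W=Y-Z-LX$ and $\eta$ is small, it follows that $|W|+|X|\le C|Y|$. This proves the first two bounds of eq.(30).

To prove eq.(29), we divide the event according to the first condition of eq.(28) which fails.

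If the second condition fails, Chebyshev's inequality given $X$ bounds the contribution by $M\eta^{-2}S\le C_\eta D$.

If the third condition fails, then $|\ell|>2$, and eq.(4) bounds the contribution by $2D/\eta$.

If the fourth condition is the first to fail, eq.(20) gives $|m|^2+2\langle m,\xi\rangle\ge(1-4\eta)r^2\ge3$. Thus the event $\mathcal F=\{|m|\ge1\}\cup\{|m||\xi|\ge1\}$ occurs, and $|W|^2\le\eta^{-2}|\xi|^2$. We have $1_{\mathcal F}\le\min(|m|^2,1)(1+|\xi|^2)$. Eq.(5) with $\tau=|\xi|^21_{\mathcal F}/4$ and Lemma 3 yield that

$$E[|\xi|^2;\mathcal F]\le4D+CS'\le CD.$$

For the fifth condition, we use eq.(4) for $|\ell|$, and eq.(5) for the conditional law of $\xi$ given $Y$. With the chain rule, they give $H\le C+H'$, where $H'\ge0$ and $EH'(Y)\le5D$. If only the fifth condition fails, then $H(Y)\ge c\eta^2|W|^2\ge c\eta^2r^2$. Since $r\to\infty$, it follows that $|W|^2\le C_\eta H'(Y)$. This proves eq.(29).

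Now fix a point of $\mathcal G$. Let $(X',Z',\xi',\ell')$ be a new sample from the conditional law given the same $Y$. Subtracting the two instances of eq.(20), we obtain

$$|Z'|^2=|Z|^2+|X|^2-|X'|^2+|\xi'|^2-|\xi|^2+2\ell-2\ell'.$$

Here $|X|^2-|X'|^2\le2|X||X-X'|\le2|X|(|\xi|+|\xi'|)$. We average over the new sample and use eq.(28). It follows that $E[|Z|^2\mid Y]\le C\eta|Y|^2$, which completes eq.(30).

Consider the map $(X,\tilde Z)\mapsto(V,\tilde Y)$ for the matrix $L_0$. If $p_j>0$, it rotates $(X_j,\tilde Z_j)$ into $(V_j,\tilde Y_j)$, so that $\tilde Z_j^2-V_j^2\le\tilde Y_j^2$. If $p_j=0$, it gives $\tilde Z_j=\tilde Y_j$.

On $\mathcal G$, all these vectors have length $O(|U|)$. The differences $\tilde Z-W$, $V-m$, and $\tilde Y-\tilde U$ have length $O(\eta|U|)$. Since $L=L_0+o(1)$, it follows that

$$\Psi\le\sum_j\varepsilon_j\tilde U_j^2+C\eta\varepsilon|U|^2.$$

By eq.(12) and the Schwarz inequality, the sum is at most

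$$\varepsilon|\tilde U|\Big(\sum_j\frac{\tilde U_j^2}{1+p_j}\Big)^{1/2}=(1+o(1))\,\varepsilon|\tilde U||\Gamma^{-1}U|.$$

Since $|\tilde U|$ and $|\Gamma^{-1}U|$ are comparable to $|U|$, eq.(31) holds. □

We define

$$\alpha=\varepsilon^{1-\eta},\qquad t=(1-\eta)\sqrt{2\log(1/\alpha)},\qquad T=\sqrt{(2+\eta)\log(1/D)}.$$

Let $\mathcal X$ be the event, determined by $X$, that

$$|W|>r,\qquad\pi(\mathcal G\mid X)\ge1-\alpha,\qquad|\tilde U|\le T.$$

A pulse which is recognized with probability $1-\alpha$ must exceed the threshold of detection by about $t$. The last lemma gives the cost of this margin.

**Lemma 6.** *We have*

$$D\ge(1-C\sqrt\eta)\,t\,E[|\Gamma^{-1}U|;\mathcal X]. \tag{32}$$

**Proof.** Let $e^{h(y)}$ be the density of the law of $Y$ under $\pi$ with respect to its law under $\pi_0$. Differentiation gives

$$\nabla h(y)=\Gamma^{-1}y-E[Z\mid Y=y].$$

By Jensen's inequality, the Lebesgue density $p_Y$ of $Y$ is at least $(2\pi)^{-M/2}e^{-(|y|^2+P_0)/2}$. Moreover, $E[e^{|Z|^2/2}\mid Y=y]=(2\pi)^{-M/2}/p_Y(y)$. Thus, as in [17],

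$$h(y)\ge-C(1+|y|^2),\qquad|\nabla h(y)|\le C(1+|y|). \tag{33}$$

We need a better lower bound in a ball. Fix $c_0>0$ such that $\rho_0^2(1+c_0)<1$. We claim that

$$h(y)\ge-C(1+|y|)\qquad\text{if }|\Gamma^{-1/2}y|^2\le2(1+c_0)\log(1/D). \tag{34}$$

Under $\pi_0$, the conditional law of $X$ given $y$ is Gaussian with mean $\Sigma L^*y$ and covariance $\Sigma$. Its relative entropy with respect to $\gamma$ is at most $\rho_0^2|\Gamma^{-1/2}y|^2/2+C$. We have $\gamma(|W|>1)\le S\le CD$ and $D\to0$. Hence, eq.(6) gives $\pi_0(|W|\le1\mid y)\ge c$.

Since $E_0[|\tilde Z|\mid y]\le C(1+|y|)$, the event $\{|W|\le1,\ |\tilde Z|\le C(1+|y|)\}$ still has conditional probability at least $c/2$ for a large $C$. Eq.(34) now follows from $e^{h(y)}=E_0[e^{\langle W,\tilde Z\rangle-|W|^2/2}\mid y]$.

Fix a value of $X$ in $\mathcal X$. Let $u$ be the value of $U$, and let $a=\Gamma^{-1}u/|\Gamma^{-1}u|$. Eq.(30) gives $|u|\ge cr$, so that $t=o(|u|)$. It also shows that

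$$\langle\nabla h(y),a\rangle\ge(1-C\sqrt\eta)|\Gamma^{-1}u|$$

holds at $y=u+Z$ with probability at least $1-\alpha$.

Let $0\le s\le t$. By eq.(7), the same inequality fails at $y=u-sa+Z$ with probability at most $\Phi(\Phi^{-1}(\alpha)+t)=o(1)$. We use eq.(33) where it fails, and obtain

$$E\langle\nabla h(u-sa+Z),a\rangle\ge(1-C\sqrt\eta)|\Gamma^{-1}u|.$$

If $|Z|\le\eta|u|$, then $y=u-ta+Z$ satisfies $|\Gamma^{-1/2}y|\le(1+C\eta)T$, so that eq.(34) applies. Otherwise we use eq.(33). It follows that $Eh(u-ta+Z)\ge-C|u|$. We integrate over $s$ and recall that $t\to\infty$. This yields that

$$Eh(u+Z)-1\ge(1-C\sqrt\eta)\,t\,|\Gamma^{-1}u|.$$

All these estimates are uniform on $\mathcal X$. The variable $Y$ has the same law under $\pi_0$ and $\pi_1$. Hence, the chain rule and eq.(4) give $D\ge E\zeta(h(Y))\ge E[h(Y)-1;\mathcal X]$, so that eq.(32) holds. □

**Proof of Theorem 1.** If $\varepsilon=0$, eqs.(21) and (22) with $L=L_0$ give $\Delta(\varphi)\le-2D\le0$. Hence, $\Delta=0$. For the other assertions, it is sufficient to consider an arbitrary sequence of problems with $0<\varepsilon\to0$.

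*Upper bound on the gain.* Take any encoders with $\Delta(\varphi)>0$. We bound the contribution to $\omega$ from outside $\mathcal X\cap\mathcal G$.

By Lemma 3, the event $|W|\le r$ contributes at most $Cr^2D$. By eq.(29), the event $\{|W|>r\}\setminus\mathcal G$ contributes at most $C_\eta D$, and the event $\{|W|>r,\ \pi(\mathcal G|X)<1-\alpha\}$ contributes at most $C_\eta D/\alpha$. In the remaining case, $|W|\le C|\tilde U|$ and $|\tilde U|>T$. Eq.(23) with $\beta=1/(2+\eta)$ bounds its contribution by $C_\eta D$. The total is $o(D/\varepsilon)$.

Eqs.(27), (30), (31), and (32) now yield that

$$\begin{aligned}0<\Delta(\varphi)&\le-2D+o(D)+(1+C\eta)\,\varepsilon T\,E[|\Gamma^{-1}U|;\mathcal X]\\&\le D\Big(-2+o(1)+(1+C\sqrt\eta)\frac{\varepsilon T}{t}\Big).\end{aligned}$$

Thus $T\ge(2-C\sqrt\eta)\,t/\varepsilon$. By the definitions of $T$ and $t$,

$$\log\frac1D\ge(4-C\sqrt\eta)\frac{\log(1/\varepsilon)}{\varepsilon^2}. \tag{35}$$

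Eqs.(25) and (27) give $\Delta(\varphi)\le\omega\le CD\log(1/D)$. Since $\eta$ is arbitrary, we obtain the upper bound in eq.(13). The mean square distance from $\varphi(g)$ to the affine functions is at most $\sigma_0^2\omega$, so that the last assertion of the theorem also holds.

*Lower bound on the gain.* Choose $i$ and $j$ such that $d_i=1$ and $\sqrt{1+p_j}\,\varepsilon_j=\varepsilon$. Fix $0<\eta<1$. From now on, we put

$$t=\sqrt{2\log(1/\varepsilon)},\qquad T=(2+\eta)t/\varepsilon,\qquad y_0=\sqrt{1+p_j}\,(T+1),\qquad\nu=\Phi(-T).$$

Let $e_l$ denote the coordinate vectors. We define an encoder and an estimate $\hat X$ of $X$ by

$$U=\begin{cases}sL_0X&\text{if }X_i\le T,\\(y_0+t)e_j&\text{if }X_i>T,\end{cases}\qquad\hat X=\begin{cases}(I+L_0^*L_0)^{-1}L_0^*Y&\text{if }Y_j\le y_0,\\Te_i&\text{if }Y_j>y_0.\end{cases} \tag{36}$$

The decoder outputs $\sum_l\lambda_l\hat X_lv_l$. We choose $s>0$ so that the power is exactly $P$. The event $X_i>T$ changes the power by $O(\nu T^2)$. Hence, eq.(14) gives $|s-1|\le C\nu T^2/\varepsilon$, and in particular $(s-1)^2=o(\nu)$.

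We call $|\Lambda^{1/2}(X-\hat X)|^2+\theta^2\langle\Omega U,U\rangle$ the *cost*. Our code and the best linear code have the same power, so that it is sufficient to compare their mean costs.

Suppose that the linear estimate of eq.(36) is always used. Completing the square shows that the conditional mean of the cost given $X$ and $U$ is

$$\sum_{l\le N}d_lX_l^2+\sum_{l\le M}k_l(U_l-\sqrt{p_l}X_l)^2 \tag{37}$$

plus a nonnegative constant. Consider the intermediate code which always uses $sL_0X$ and the linear estimate. By eq.(37), its mean cost exceeds that of the best linear code by $o(\nu)$. Its conditional mean cost given $X_i>T$ is at least $T^2$. We compare eq.(36) with this code.

On $X_i\le T$, the two codes differ only when $Y_j>y_0$. For the intermediate code, this event has probability at most $\Phi(-T-1/2)\le e^{-T/2}\nu$. The conditional mean of $|X|^2$ on it is $O(T^2)$. Hence, the mean cost increases by at most $CT^2e^{-T/2}\nu=o(\nu)$.

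Given $X_i>T$, the pulse is missed with probability $\Phi(-t)\le\varepsilon/t$. This contributes $O(T^2\varepsilon/t+1)=O(T)$ to the conditional error. When the pulse is detected, the conditional error is $O(1)$. The cost of the pulse itself is

$$\theta^2\sigma_j^2(y_0+t)^2=(1-\varepsilon_j)\Big(T+1+\frac t{\sqrt{1+p_j}}\Big)^2\le T^2-\frac{T(\varepsilon T-2t)}{\sqrt{1+p_j}}+O(T).$$

Since $\varepsilon T-2t=\eta t$, the conditional saving is at least $c\eta Tt-O(T)$, which tends to infinity. Therefore, far enough along the sequence,

$$\Delta\ge\nu=\exp\Big\{-\big((2+\eta)^2+o(1)\big)\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big\}.$$

Since $\eta$ is arbitrary, eq.(13) holds. □

## 5 Conclusion

We compared the code built on the relative K-L operator with all nonlinear codes, for a Gaussian signal observed in Gaussian noise and sent through a Gaussian channel. For fixed dimensions, bounded power, and bounded noise levels, we showed that the normalized gain of nonlinear coding is $\exp\{-(4+o(1))\varepsilon^{-2}\log(1/\varepsilon)\}$ as the mismatch $\varepsilon$ tends to zero.

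It follows that the least error at low power is given to all orders by the linear formula. A single rare pulse attains the exponent of the remaining gain, and no other nonlinearity improves that exponent.

## References

[1] Y. Yamashita and H. Ogawa, "Relative Karhunen-Loève operator," *Proc. 12th Int. Conf. on Pattern Recognition*, 1994.

[2] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[3] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inform. Theory*, vol. 11, 1965.

[4] R. J. Pilc, "The optimum linear modulator for a Gaussian source used with a Gaussian channel," *Bell Syst. Tech. J.*, vol. 48, 1969.

[5] K.-H. Lee and D. P. Petersen, "Optimal linear coding for vector channels," *IEEE Trans. Commun.*, vol. 24, 1976.

[6] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: lossy source-channel communication revisited," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

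[7] E. Akyol, K. Viswanatha, K. Rose, and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[8] P. A. Floor and T. A. Ramstad, "Shannon-Kotel'nikov mappings for analog point-to-point communications," arXiv:0904.1538.

[9] J. Ziv and M. Zakai, "On functionals satisfying a data-processing theorem," *IEEE Trans. Inform. Theory*, vol. 19, 1973.

[10] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[11] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[12] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[13] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inform. Theory*, vol. 16, 1970.

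[14] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[15] C. M. Theobald, "An inequality for the trace of the product of two symmetric matrices," *Math. Proc. Cambridge Philos. Soc.*, vol. 77, 1975.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inform. Theory*, vol. 62, 2016.
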